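# Oblivious modewise embeddings for all Tucker decompositions at once

Claude

*Autonomous unpublished manuscript*

## Abstract

Pietrosanu, Jiang and Kong showed that Johnson–Lindenstrauss (JL) embeddings applied along the modes of a tensor preserve its distance to Tucker decompositions in which one factor matrix varies. The embedding dimension they require exceeds the length of that mode. We prove a guarantee in which the core and all factor matrices vary together. For order $q$ and multilinear ranks at most $R$, arbitrary JL-optimal embeddings of dimension
$$O\big((q^2R+q\ln(1/\eta))/\varepsilon^2\big)$$
suffice, whatever the mode lengths. With probability $1-\eta$, an explicit estimator computed from the $q$ leave-one-mode-out compressions gives the error of every such decomposition within a factor $1\pm\varepsilon$. Its minimizer is optimal within a factor $1+\varepsilon^2$. The dependence on $R$ and $\varepsilon$ in both statements is optimal among all modewise embeddings and all estimators. We also show that, for the compressed norm used in earlier work, order $q^2R/\varepsilon^2$ is already necessary and sufficient for a single fixed choice of factor matrices.

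## 1 Background and Motivation

A large tensor $X\in\mathbb R^{n_1\times\cdots\times n_q}$ can be compressed by multiplying each mode by a random matrix $A_j$ drawn independently of the data. To fit a model after compression, one needs the compressed data to report the error of each candidate. The candidates here are the Tucker decompositions
$$Y=[\Lambda\mid\Gamma_1,\ldots,\Gamma_q]=\Lambda\times_1\Gamma_1\cdots\times_q\Gamma_q,$$
where $\Gamma_j\in\mathbb R^{n_j\times R_j}$ has orthonormal columns. Let $\mathcal T$ be the set of all such tensors, and let $R=\max_jR_j$.

Building on Iwen et al. [12], Pietrosanu, Jiang and Kong [15] proved two guarantees for general JL-optimal embeddings, with distortion $\varepsilon$ and failure probability $\eta$. Their Theorem 2.4 fixes all factor matrices and preserves $\|Y\|^2$ at embedding dimension $O(q^2R^2\varepsilon^{-2}\ln(R^2q/\eta))$. Their main result, Theorem 2.6, preserves $\|X-Y\|^2$ on the set $\mathcal L_j$ in which only $\Gamma_j$ varies. Its dimension is of order
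$$q^3\tilde p_j\varepsilon^{-2}\ln\big(4\max_in_i/\eta^{1/(q+1)}\big),\qquad \tilde p_j=\dim\operatorname{span}\mathcal L_j .$$
Matrices with orthonormal columns span $\mathbb R^{n_j\times R_j}$, so $\tilde p_j=n_j\operatorname{rank}\Lambda_{[j]}$. The bound therefore permits no compression when the modes have equal length. Moreover, the fixed factors must be chosen before the embeddings are drawn, so they cannot be fitted to the compressed data.

Other recent embedding theorems for tensor-structured maps [2, 4] also concern fixed subspaces. For one-pass estimation of an entire decomposition, the closest work is that of Sun et al. [18] and Haselby et al. [11]. The latter uses compressions that leave out one mode at a time. For modes of length $n$, its Theorem 5 uses dimension $O(q^2R\varepsilon^{-2}\ln(qn^q/\eta))$ and has an approximation factor above $2\sqrt q$ for every $\varepsilon$. Song et al. [17] obtain relative error with sketches that are not modewise. For matrices, the standard relative-error bound for the rank-truncated generalized Nyström method uses dimension $O(R/\varepsilon^3)$; see [19] and [5, Section 2.1].

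This article makes three contributions. Put $m_*=(q^2R+q\ln(1/\eta))/\varepsilon^2$.

- **Fixed factors (Theorem 2.3).** Both guarantees of [15] hold at dimension $O(m_*)$, with the free mode left uncompressed in the second.
- **Free factors (Theorem 2.9, the main result).** At the same dimension, the leave-one-out compressions give $\|X-Y\|^2$ within $1\pm\varepsilon$ simultaneously for all $Y\in\mathcal T$. They also determine a $(1+\varepsilon^2)$-optimal decomposition.
- **Optimality (Theorem 2.11).** The first result is optimal in $q$, $R$ and $\varepsilon$. Both conclusions of the second are optimal in $R$ and $\varepsilon$.

The main result cannot use the compressed norm $\|(X-Y)\times_1A_1\cdots\times_qA_q\|$ of [15]. If $X=0$ and any mode is compressed, a rank-one $Y$ with a factor in $\ker A_j$ makes that norm vanish. Leave-one-out compressions are a natural substitute, since Algorithm 1 of [15] already computes them.

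Several ingredients have precedents. Theorem 2.3 combines affine embeddings [8] with a composition argument of the kind used for single tensors in [1, 13]. Lemma 2.1 is a tail version of stable-rank matrix multiplication [10], and Proposition 2.6 follows the spectral arguments of [9, 10]. A surrogate with an additive constant appears in projection-cost preservation [9]. Our preliminary estimate $X'$ is essentially the estimator of [11, 18], and its correction has the form of Quenouille's jackknife [16]. Two-sided non-adaptive sketches are known to give a $1/\varepsilon$ rate for the Frobenius norm of a matrix [6]. The main work here is to show that a jackknife over modes leaves an error that can be controlled uniformly on $\mathcal T$, using only the JL property and losing no logarithms.

## 2 Theoretical Results

### 2.1 Notation

Throughout, $q\ge2$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the operator norm, and $Z_{[j]}$ is the mode-$j$ matricization. For a matrix $M$ and $p\ge1$, let
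$$\nu_p(M)=\big(\|M\|_{\rm op}^2+\|M\|^2/p\big)^{1/2}.$$

A matrix indexed by a mode acts along that mode, so $B_jZ=Z\times_jB_j$. We write $B_S=\prod_{j\in S}B_j$. The symbols $B_{<j}$, $B_{>j}$, $B_{-j}$ and $B$ denote the products over $i<j$, $i>j$, $i\ne j$ and all modes. Projectors are orthogonal, $\Theta_j^\perp=I-\Theta_j$, and $\Theta^\perp_S=\prod_{j\in S}\Theta_j^\perp$.

The set $\mathcal T=\{Y:\operatorname{rank}Y_{[j]}\le R_j\text{ for all }j\}$ is closed, and mode products with square matrices map it into itself. Fix a best approximation $Y^*\in\mathcal T$ of $X$. Define the optimal error and the excess error by
$$\rho=\|X-Y^*\|,\qquad g(Y)=\big(\|X-Y\|^2-\rho^2\big)^{1/2}\quad(Y\in\mathcal T).$$

A random matrix $A\in\mathbb R^{m\times n}$ is *JL-optimal* if, for every $x$ and every $s\in(0,1)$,
$$\Pr\big(\big|\|Ax\|^2-\|x\|^2\big|>s\|x\|^2\big)\le2e^{-ms^2/\kappa}.\tag{1}$$
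This holds for any family that is $\eta$-optimal in the sense of [12, 15] for all $\eta$ with one constant. Scaled Gaussian and Rademacher matrices are examples. When $m\ge n$, so is the identity padded with zero rows. We assume neither unbiasedness nor independent rows. Constants $C,C_1,C_2$ depend only on $\kappa$, and $C$ may change between occurrences.

### 2.2 Fixed Factor Matrices Under JL Embeddings

The first two lemmas transfer bounds from vectors to matrices. They are proved in the appendix.

**Lemma 2.1.** *Let $H$ be a random symmetric matrix with $\Pr(|x^\top Hx|>\alpha\|x\|^2)\le\delta$ for every $x$. For a fixed matrix $M$ and $p\ge1$,*
$$\Pr\big(|\operatorname{tr}M^\top HM|>576\alpha\|M\|^2\big)\le288\delta,$$
$$\Pr\big(\|M^\top HM\|_{\rm op}>18\alpha\,\nu_p(M)^2\big)\le2e^{3p}\delta .$$
*In particular, if a random matrix $F$ satisfies $\Pr(\|Fx\|>a\|x\|)\le\delta$ for every $x$, then $\|FM\|\le24a\|M\|$ and $\nu_p(FM)\le25a\,\nu_p(M)$ with probability at least $1-17e^{3p}\delta$.*

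**Lemma 2.2.** *Let $A$ be JL-optimal, $D=A^\top A-I$, $p\ge1$ and $m\ge Cp$. Fix matrices $M,M'$ and a projector $\Theta$ of rank at most $p$. With $a=C\sqrt{p/m}$ and probability at least $1-e^{-p}$,*
$$|\langle M',DM\rangle|\le a\|M'\|\|M\|,\qquad\|\Theta D\Theta\|_{\rm op}\le a,\qquad\|\Theta DM\|\le a\|M\|.$$

Applying Lemma 2.2 to one mode at a time gives the following.

**Theorem 2.3.** *Fix $\varepsilon,\eta\in(0,1)$, a tensor $X$, a set $K\subset[q]$, and projectors $\Theta_j$ of rank at most $R$ for $j\in K$. Let $A_j$, $j\in K$, be independent and JL-optimal, with*
$$m\ge C\,\frac{q^2R+q\ln(1/\eta)}{\varepsilon^2}.$$
*With probability at least $1-\eta$, every tensor $Y$ with $\Theta_KY=Y$ satisfies*
$$\big|\|A_K(X-Y)\|^2-\|X-Y\|^2\big|\le\varepsilon\|X-Y\|^2.\tag{2}$$

*Proof.* Apply the embeddings in order. Condition on those preceding $A_j$, and let $\tilde X$ be the image of $X$ under them. The corresponding image of $X-Y$ is a tensor $Z$ with $\Theta_j^\perp Z=M$, where $M=\Theta_j^\perp\tilde X$ does not depend on $Y$. Let $\xi_j$ be the least nonnegative number such that $|\|A_jZ\|^2-\|Z\|^2|\le\xi_j\|Z\|^2$ for all $Z$ with $\Theta_j^\perp Z=M$.

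Put $s_0=\lceil3q+2\ln(1/\eta)\rceil$. For an integer $1\le s\le s_0$, Lemma 2.2 with $p=R+s$ gives
$$|\langle Z,D_jZ\rangle|\le a(\|\Theta_jZ\|+\|M\|)^2\le2a\|Z\|^2$$
for all such $Z$. Hence $\xi_j\le C\sqrt{(R+s)/m}$ with conditional probability at least $1-e^{-s}$.

Let $s_j$ be the least positive integer $s$ for which this bound holds, capped at $s_0+1$. The conditional expectation of $2^{s_j}$ is at most $\sum_{s\ge1}2^se^{1-s}<8$. Therefore $\Pr(\sum_js_j>s_0)\le8^q2^{-s_0}\le\eta$. Outside this event no cap is reached, and Cauchy–Schwarz gives
$$\sum_j\xi_j\le C\sqrt{q(qR+s_0)/m}\le\varepsilon/2 .$$
Thus $\prod_j(1+\xi_j)\le1+\varepsilon$ and $\prod_j(1-\xi_j)\ge1-\varepsilon$. ∎

Take $\Theta_i=\Gamma_i\Gamma_i^\top$. The case $K=[q]$, $X=0$ is the conclusion of [15, Theorem 2.4], and the case $K=[q]\setminus\{j\}$ covers $\mathcal L_j$. We will also use the *single-tensor case* $\Theta_i=0$, $R=1$, which needs $m\ge Cq(q+\ln(1/\eta))/\varepsilon^2$.

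### 2.3 Free Factor Matrices Under JL Embeddings

Let $L$ be the least integer with $2^L\ge C_1/\varepsilon^2$, where $C_1\ge36$ is chosen in the proof of Theorem 2.9. Set
$$N_0=\lceil qR+\ln(1/\eta)\rceil,\qquad N_t=2^tN_0,\qquad k=N_L,\qquad\gamma=\sqrt{N_0/k}\le\varepsilon/\sqrt{C_1}.$$
From here to the end of this subsection, $A_j$ is a stack of four JL-optimal blocks $A_j^{(1)},\ldots,A_j^{(4)}$ with $m$ rows each. All $4q$ blocks are independent. For a matrix with independent, identically distributed rows, this is just a partition of the rows.

> **Algorithm 1 (jackknifed Tucker surrogate).** The input is the matrices $A_j$ and the compressions $A_{-j}X$, $j\in[q]$.
>
> 1. Put $B_j=(A^{(1)}_{-j}X)_{[j]}$. Let the columns of $Q_j$ be $\min(k,n_j)$ leading orthonormal eigenvectors of $B_jB_j^\top$, and put $\Pi_j=Q_jQ_j^\top$.
> 2. Put $P_j'=Q_j(A_j^{(2)}Q_j)^+A_j^{(2)}$ and $P_j=P_j'+\Pi_jA_j^{(3)\top}A_j^{(3)}(I-P_j')$.
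> 3. Put $X'=P'X$, and return
> $$\hat X=\sum_{j=1}^q\Pi_jP_{-j}X-(q-1)PX,\qquad \hat c=\|A^{(4)}(X-X')\|^2-\|\hat X-X'\|^2 .$$

Both $P_j'$ and $P_j$ are left multiples of $A_j$, so every step can be computed from the input. The tensor $\hat X$ has factor matrices $Q_j$ and a core with sides at most $k$.

We begin with two deterministic lemmas. The first says that good decompositions lie near any subspace that captures the large singular directions of $X$.

**Lemma 2.4.** *Suppose that projectors $\Theta_j$ satisfy $\|\Theta_j^\perp X_{[j]}\|_{\rm op}\le\sigma$ for all $j$. Put $\tau=\sigma\sqrt{qR}$. Every $Y\in\mathcal T$ satisfies*
$$|\langle X,Y-\Theta Y\rangle|\le\tau\|Y-\Theta Y\|,\qquad\|Y-\Theta Y\|\le g(Y)+2\tau .$$

*Proof.* The tensors $Y^j=\Theta_{<j}\Theta_j^\perp Y$ are orthogonal and sum to $Y-\Theta Y$. Since $Y^j_{[j]}$ has rank at most $R$,
$$|\langle X,Y^j\rangle|=|\langle\Theta_j^\perp X,Y^j\rangle|\le\sigma\sqrt R\,\|Y^j\|.$$
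Cauchy–Schwarz gives the first claim. Put $e=\|Y-\Theta Y\|$. Because $\Theta Y\in\mathcal T$,
$$\rho^2\le\|X-\Theta Y\|^2=\|X-Y\|^2-e^2+2\langle X,Y-\Theta Y\rangle .$$
Thus $e^2\le g(Y)^2+2\tau e$, which gives the second claim. ∎

The second lemma splits $Y-Y^*$ into pieces that lie in fixed subspaces of growing dimension. Define the weights
$$w(N)=\sqrt N+N\sqrt{q/k}.$$

**Lemma 2.5.** *There are nonrandom projectors $\Theta_j^{(t)}$, $0\le t\le L+1$, with $\operatorname{rank}\Theta_j^{(t)}\le2N_t$ for $t\le L$ and $\Theta_j^{(L+1)}=I$, such that every $Y\in\mathcal T$ has a decomposition*
$$Y-Y^*=Z_*+\sum_{t=0}^LZ_t$$
*with the following properties. All summands have multilinear ranks at most $2R$. They satisfy $Z_*=\Theta^{(1)}Z_*$, $Z_t=\Theta^{(t+1)}Z_t$, and*
$$w(N_0)\|Z_*\|+\sum_{t=0}^Lw(N_t)\|Z_t\|\le14\sqrt{qk}\,\big(g(Y)+\gamma\rho\big).$$

*Proof.* Let $U_j$ be the column space of $Y^*_{[j]}$. Project the columns of $X_{[j]}$ onto $U_j^\perp$, and write the reduced SVD of the result as $\sum_is_{j,i}u_{j,i}v_{j,i}^\top$. The singular values are in decreasing order and are extended by zeros. They satisfy $\sum_is_{j,i}^2\le\rho^2$.

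For $t\le L$, let $\Theta_j^{(t)}$ project onto $U_j+\operatorname{span}\{u_{j,i}:i\le N_t\}$. Put $\sigma_{j,t}=s_{j,N_t+1}=\|\Theta_j^{(t)\perp}X_{[j]}\|_{\rm op}$. The index blocks $(0,N_0],(N_0,N_1],\ldots$ are disjoint, and the block ending at $N_t$ has at least $N_t/2$ elements. Hence
$$\sigma_{j,t}\le\rho/\sqrt{N_t},\qquad\sum_{t=0}^LN_t\sigma_{j,t}^2\le2\rho^2.\tag{3}$$

Define $Z_*=\Theta^{(0)}(Y-Y^*)$ and $Z_t=\Theta^{(t+1)}Y-\Theta^{(t)}Y$. The projectors are nested and fix $Y^*$, so only the final inequality needs proof. Write $g=g(Y)$, and note that $\sum_tN_t\le2k$ and $\sum_t\sqrt{N_t}\le4\sqrt k$. We bound $\|Z_t\|$ in two ways, one for each term of $w$.

First, Lemma 2.4 and (3) give $\|Z_t\|\le\|Y-\Theta^{(t)}Y\|\le g+2\rho\sqrt{qR/N_t}$. Therefore
$$\sqrt{q/k}\sum_tN_t\|Z_t\|\le2\sqrt{qk}\,g+8q\sqrt R\,\rho.\tag{4}$$

Second, let $\Phi_j$ project onto the row space of $Y_{[j]}$. The matrix $X_{[j]}\Phi_j$ is the matricization of $Y\times_j(X_{[j]}Y_{[j]}^+)$, which lies in $\mathcal T$. By Pythagoras,
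$$\|Y_{[j]}-X_{[j]}\Phi_j\|^2=\|X-Y\|^2-\|X_{[j]}-X_{[j]}\Phi_j\|^2\le g^2 .$$
Put $E_{j,t}=\Theta_j^{(t+1)}-\Theta_j^{(t)}$. Let $b_{j,t}^2$ be the sum of $\|\Phi_jv_{j,i}\|^2$ over $N_t<i\le N_{t+1}$, with no upper limit when $t=L$. Then
$$\|E_{j,t}Y_{[j]}\|\le g+\sigma_{j,t}b_{j,t},\qquad\sum_tb_{j,t}^2\le\operatorname{rank}\Phi_j\le R .$$
The sum $Z_t=\sum_j\Theta^{(t)}_{<j}E_{j,t}\Theta^{(t+1)}_{>j}Y$ is orthogonal, so $\|Z_t\|\le\sqrt q\,g+\sum_j\sigma_{j,t}b_{j,t}$. Cauchy–Schwarz in $t$ and (3) give
$$\sum_t\sqrt{N_t}\,\|Z_t\|\le4\sqrt{qk}\,g+\sqrt2\,q\sqrt R\,\rho.\tag{5}$$

Finally, $w(N_0)\|Z_*\|\le2\sqrt{qN_0}\,(g+2\rho)$. Add this to (4) and (5), and use $q\sqrt R\le\sqrt{qN_0}=\gamma\sqrt{qk}$. ∎

We now turn to the random steps, starting with Step 1.

**Proposition 2.6.** *If $m\ge Cqk$, then with probability at least $1-e^{-k}$ the following hold for all $j\in[q]$ and $Y\in\mathcal T$:*
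$$\|\Pi_j^\perp X_{[j]}\|_{\rm op}\le\frac{3\rho}{\sqrt k},\qquad\|X-\Pi X\|\le2\rho,\qquad|\langle X-\Pi X,Y\rangle|\le3\gamma\rho\,\big(g(Y)+6\gamma\rho\big).\tag{6}$$

*Proof.* Fix $j$. Write $M=X_{[j]}$ and $B_j=M\Omega^\top$, where $\Omega$ is the Kronecker product of the $A_i^{(1)}$, $i\ne j$. Since $k\ge q$, the single-tensor case of Theorem 2.3 shows that $H=\Omega^\top\Omega-I$ satisfies the hypothesis of Lemma 2.1 with $\alpha=1/576$ and $\delta=e^{-10k}$.

Put $\lambda=\rho^2/k$ and $\tilde M=(MM^\top+\lambda I)^{-1/2}M$, using the pseudoinverse if $\rho=0$. The squared singular values of $M$ after the first $R$ sum to at most $\rho^2$. Thus $\|\tilde M\|_{\rm op}\le1$, $\|\tilde M\|^2\le R+k$, and $\nu_k(\tilde M)^2\le3$. Except with probability $17e^{-7k}$, Lemma 2.1 gives
$$\|\tilde MH\tilde M^\top\|_{\rm op}\le\tfrac12,\qquad\|(X-Y^*)_{[j]}\Omega^\top\|^2\le2\rho^2 .$$

The first inequality implies $MM^\top\preceq2B_jB_j^\top+\lambda I$. The second places $B_j$ within $\sqrt2\rho$ of a matrix of rank at most $R$, so
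$$\|\Pi_j^\perp B_j\|_{\rm op}^2\le\frac{2\rho^2}{k+1-R}\le\frac{4\rho^2}{k}.$$
Together they give $\|\Pi_j^\perp M\|_{\rm op}^2\le9\rho^2/k$. A union bound over $j$ proves the first claim.

Lemma 2.4 now applies with $\tau\le3\gamma\rho\le\rho/2$ and gives the third claim. It also gives $\|X-\Pi X\|\le\|X-\Pi Y^*\|\le\rho+2\tau\le2\rho$. ∎

Condition from now on on first blocks for which (6) holds. For $N_0\le N\le k$, write $\xi\lesssim_N\zeta$ if, for every $b\ge1$, there is a constant $C_b$ depending only on $b$ and $\kappa$ such that
$$\Pr(\xi>C_b\zeta)\le e^{-bN}\quad\text{whenever }m\ge C_bqk .$$
Such bounds survive a union over $e^{O(N)}$ events, and $\lesssim_k$ implies $\lesssim_N$. By Lemma 2.1,
$$\|Fx\|\lesssim_Na\|x\|\ \text{ for all fixed }x\quad\Longrightarrow\quad\nu_N(FM)\lesssim_Na\,\nu_N(M)\ \text{ for all fixed }M.\tag{7}$$

Let $D_j^{(i)}=A_j^{(i)\top}A_j^{(i)}-I$, and define
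$$W_j'=P_j'\Pi_j^\perp,\qquad W_j=\Pi_jD_j^{(3)}(\Pi_j^\perp-W_j').$$
These matrices are independent across modes and vanish on the range of $\Pi_j$. By Lemma 2.2, $\|Q_j^\top D_j^{(2)}Q_j\|_{\rm op}\lesssim_k\sqrt{k/m}$. When this norm is at most $1/2$, the matrix $A_j^{(2)}Q_j$ has full column rank, and
$$P_j'=\Pi_j+W_j',\qquad P_j=\Pi_j+W_j,\qquad W_j'=Q_j(I+Q_j^\top D_j^{(2)}Q_j)^{-1}Q_j^\top D_j^{(2)}\Pi_j^\perp.\tag{8}$$
For a fixed tensor $Z$ and a fixed projector $\Theta_j$ with $\operatorname{rank}(\Theta_j\Pi_j)\le4N$, it follows that
$$\|W_j'Z\|\lesssim_k\sqrt{k/m}\,\|Z\|,\qquad\|\Theta_jW_jZ\|\lesssim_N\sqrt{N/m}\,\|Z\|.\tag{9}$$
The first bound comes from (8) and the last inequality of Lemma 2.2. For the second, condition on $A_j^{(2)}$ and apply that inequality to $D_j^{(3)}$, with the projector onto the row space of $\Theta_j\Pi_j$.

Suppose (8) holds for all $j$, and expand the products defining $\hat X$. The coefficient of $W_S\Pi_{[q]\setminus S}X$ is $(q-|S|)-(q-1)=1-|S|$. The first-order terms cancel, and $\hat X=\Pi X-\Delta$, where
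$$\Delta:=\sum_{|S|\ge2}(|S|-1)\,W_S\Pi_{[q]\setminus S}X=\sum_{j=1}^qW_jV^jX^j.\tag{10}$$
The last expression groups the sets $S$ by their least element. With $J_j=\{j+1,\ldots,q\}$, its terms are
$$X^j=\Pi_{<j}\Pi_j^\perp X,\qquad V^j=\sum_{\emptyset\ne S\subset J_j}|S|\,W_S\Pi_{J_j\setminus S}.$$
The $X^j$ are orthogonal and sum to $X-\Pi X$. Hence (6) gives
$$\|X^j_{[j]}\|_{\rm op}\le3\rho/\sqrt k,\qquad\sum_j\|X^j\|\le2\sqrt q\,\rho.\tag{11}$$

The next lemma controls sums over subsets of modes.

**Lemma 2.7.** *Let $J\subset[q]$. Let $F_j=F_j\Pi_j^\perp$, $j\in J$, be independent square random matrices with $\|F_jZ\|\lesssim_N\sqrt{N/m}\,\|Z\|$ for every fixed $Z$. Then, for every fixed $Z$,*
$$\sum_{\emptyset\ne S\subset J}|S|\,\|F_S\Pi_{J\setminus S}Z\|\lesssim_N\sqrt{qN/m}\,\|Z\|.$$

*Proof.* The tensors $Z^S=\Pi_S^\perp\Pi_{J\setminus S}Z$ satisfy $\sum_S\|Z^S\|^2=\|Z\|^2$ and $F_S\Pi_{J\setminus S}Z=F_SZ^S$. Apply the factors of $F_S$ one at a time, conditioning on the earlier ones. A union over at most $q2^q\le e^{2N}$ events gives $\|F_SZ^S\|\le a^{|S|}\|Z^S\|$ for all $S$, with $a=C_{b+2}\sqrt{N/m}$ and failure probability at most $e^{-bN}$.

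For $m$ a sufficiently large multiple of $qk$, we have $x:=qa^2\le1$, and then
$$\sum_S|S|^2a^{2|S|}\le\sum_{s\ge1}\frac{s^2x^s}{s!}=x(1+x)e^x\le6x .$$
Cauchy–Schwarz completes the proof. ∎

We can now bound the jackknife error at one scale.

**Proposition 2.8.** *Let $N_0\le N\le k$, and fix projectors $\Theta_j$ with $\operatorname{rank}(\Theta_j\Pi_j)\le4N$. Let $\mathcal Z$ be the set of tensors $Z=\Theta Z$ with $\|Z\|\le1$ and multilinear ranks at most $2R$. Then*
$$\sup_{Z\in\mathcal Z}|\langle\Delta,Z\rangle|\lesssim_N\frac{q\sqrt R\,\rho}{m}\,w(N).$$

*Proof.* The map $\Theta_{-j}V^j$ acts on each row of a mode-$j$ matricization. By (9) and Lemma 2.7 with $F_i=\Theta_iW_i$, it satisfies the hypothesis of (7) with $a=\sqrt{qN/m}$. The map $\Theta_jW_j$ acts on columns, is independent of $V^j$, and satisfies that hypothesis with $a=\sqrt{N/m}$. Since $\nu_N$ is invariant under transposition, two applications of (7) give
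$$\|(\Theta W_jV^jX^j)_{[j]}\|_{\rm op}\lesssim_N\frac{\sqrt q\,N}{m}\,\nu_N(X^j_{[j]}).$$
By (11), $\sum_j\nu_N(X^j_{[j]})\le\rho\,(3q/\sqrt k+2\sqrt{q/N})$. Therefore
$$\sum_j\|(\Theta W_jV^jX^j)_{[j]}\|_{\rm op}\lesssim_N\frac{q\rho}{m}\,w(N).$$
Every matricization of every $Z\in\mathcal Z$ has nuclear norm at most $\sqrt{2R}$. The claim follows from (10). ∎

These estimates combine to give the main result.

**Theorem 2.9.** *Fix $X$ and $\varepsilon,\eta\in(0,1)$. Run Algorithm 1 with independent JL-optimal blocks of dimension*
$$m\ge C\,\frac{q^2R+q\ln(1/\eta)}{\varepsilon^2}.$$
*Let $\hat g(Y)=\big(\|\hat X-Y\|^2-\min_{Y'\in\mathcal T}\|\hat X-Y'\|^2\big)^{1/2}$. With probability at least $1-\eta$, the following hold simultaneously for all $Y\in\mathcal T$:*

*(i)* $\ \big|\|\hat X-Y\|^2+\hat c-\|X-Y\|^2\big|\le\varepsilon\|X-Y\|^2$;

*(ii)* $\ |\hat g(Y)-g(Y)|\le\varepsilon\rho$.

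*In particular, every best approximation $\hat Y\in\mathcal T$ of $\hat X$ satisfies $\|X-\hat Y\|^2\le(1+\varepsilon^2)\rho^2$.*

*Proof.* We may assume $m\ge C_2qk$ for a sufficiently large $C_2$. The constants below do not depend on $C_1$. We work on the events where (6) holds and where (8) holds for every $j$. Each fails with probability at most $e^{-k}$. On them, $X-\hat X=(X-\Pi X)+\Delta$.

*A uniform bound.* For each $0\le t\le L$, apply Proposition 2.8 with $N=N_t$ and the projectors $\Theta_j^{(t+1)}$ of Lemma 2.5. The rank condition holds for $t<L$ because $2N_{t+1}=4N_t$, and for $t=L$ because $\operatorname{rank}\Pi_j\le k$. Except with probability $\sum_te^{-N_t}\le2e^{-N_0}$, Lemma 2.5 then gives, for all $Y\in\mathcal T$,
$$|\langle\Delta,Y-Y^*\rangle|\le C\,\frac{q\sqrt R\,\rho}{m}\sqrt{qk}\,\big(g(Y)+\gamma\rho\big)\le C\gamma\rho\,\big(g(Y)+\gamma\rho\big).$$
The last step uses $q\sqrt R\le\gamma\sqrt{qk}$ and $m\ge qk$. Adding the last bound of (6) at $Y$ and at $Y^*$, we obtain, with $e=C\gamma\rho$,
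$$|\langle X-\hat X,Y-Y^*\rangle|\le e\,\big(g(Y)+e\big)\qquad(Y\in\mathcal T).\tag{12}$$

*Claim (ii).* Put
$$h(Y)=\|\hat X-Y\|^2-\|\hat X-Y^*\|^2=g(Y)^2+2\langle X-\hat X,Y-Y^*\rangle .$$
By (12), $h\ge g^2-2eg-2e^2\ge-3e^2$ on $\mathcal T$. Also $h(Y^*)=0$. Since $\hat g^2=h-\min_{\mathcal T}h$, it follows that $|\hat g^2-g^2|\le2eg+5e^2$. If $|\hat g-g|>4e$, then
$$|\hat g^2-g^2|\ge|\hat g-g|\max(g,|\hat g-g|)>2eg+8e^2,$$
which is impossible. Thus $|\hat g-g|\le C\gamma\rho$.

*Claim (i).* Expanding squares shows that $\|\hat X-Y\|^2+\hat c-\|X-Y\|^2$ equals
$$\big[\|A^{(4)}(X-X')\|^2-\|X-X'\|^2\big]+2\langle X-\hat X,Y-Y^*\rangle+2\langle X-\hat X,Y^*-X'\rangle.\tag{13}$$
The middle term is bounded by (12). For the other two, (8) gives
$$X'-\Pi X=\sum_{S\ne\emptyset}W_S'\Pi_{[q]\setminus S}(X-\Pi X).$$
So (6), (9) and Lemma 2.7 imply $\|X-X'\|\lesssim_k\rho$. The fourth blocks are independent of $X'$, and $m\ge C_2qN_0/\gamma^2$. By the single-tensor case of Theorem 2.3, the bracket in (13) has absolute value at most $\gamma\|X-X'\|^2$, except with probability $e^{-N_0}$.

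Since $X'=\Pi X'$, we have
$$\langle X-\hat X,Y^*-X'\rangle=\langle X-\Pi X,Y^*\rangle+\langle\Delta,Y^*-X'\rangle .$$
The first summand has absolute value at most $18\gamma^2\rho^2$ by (6). By (10), the second is
$$\sum_j\big\langle D_j^{(3)}M^j,\ \Pi_j(Y^*-X')\big\rangle,\qquad M^j=(\Pi_j^\perp-W_j')V^jX^j .$$
Use (9) and Lemma 2.7 with $N=k$ and $\Theta_i=I$. Since $W_j'$ is independent of $V^j$, they give $\|M^j\|\lesssim_k\|X^j\|$. Neither $M^j$ nor $X'$ depends on $A_j^{(3)}$. The first inequality of Lemma 2.2 and (11) therefore give
$$|\langle\Delta,Y^*-X'\rangle|\lesssim_{N_0}\sqrt{N_0/m}\;\rho\sum_j\|X^j\|\le2\gamma\rho^2 .$$
Hence (13) is bounded in absolute value by $C\gamma\rho\,(g(Y)+\rho)\le2C\gamma\|X-Y\|^2$. This step used three further events, each failing with probability at most $e^{-N_0}$.

The total failure probability is at most $7e^{-N_0}\le7e^{-2}\eta<\eta$. Since $\gamma\le\varepsilon/\sqrt{C_1}$, a large enough $C_1$ gives (i) and (ii). The last assertion is (ii) at $\hat Y$, where $\hat g(\hat Y)=0$. ∎

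Replacing $\varepsilon$ by $\sqrt\varepsilon$ shows that estimation needs fewer rows than distance preservation.

**Corollary 2.10.** *If $m\ge C(q^2R+q\ln(1/\eta))/\varepsilon$, then with probability at least $1-\eta$ the leave-one-out compressions determine $\hat Y\in\mathcal T$ with*
$$\|X-\hat Y\|^2\le(1+\varepsilon)\min_{Y\in\mathcal T}\|X-Y\|^2 .$$

### 2.4 Lower Bounds on the Embedding Dimension

In this subsection, $A_1,\ldots,A_q$ have at most $m$ rows each and any joint distribution that does not depend on the data. An *estimator* is any function of these matrices, the compressions $A_{-j}X$, and independent randomness.

Part (i) below extends the $R/\varepsilon^2$ bound for one mode [14]. Part (iii) is a counterpart of the streaming space bound in [7]. The unobserved Gaussian block in the proof is a familiar device for matrix–vector lower bounds [3].

**Theorem 2.11.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c$, and let $R_j=R$ and $n_j=n$ for all $j$.*

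*(i) Let $R\ge2$ and $n\ge q^2R/\varepsilon^2$. Suppose that, for each choice of rank-$R$ projectors, the conclusion of Theorem 2.3 with $X=0$ and $K=[q]$ holds with probability at least $0.99$. Then $m\ge cq^2R/\varepsilon^2$.*

*(ii) Let $n\ge R/\varepsilon^2$. Suppose that an estimator, for each $X$ with probability at least $0.99$, gives $\|X-Y\|^2$ within a factor $1\pm\varepsilon$ for all $Y\in\mathcal T$. Then $m\ge cR/\varepsilon^2$.*

*(iii) Let $n\ge R/\varepsilon$. Suppose that an estimator, for each $X$ with probability at least $0.99$, returns $\hat Y\in\mathcal T$ with $\|X-\hat Y\|^2\le(1+\varepsilon)\rho^2$. Then $m\ge cR/\varepsilon$.*

*Proof.* For (i), we may assume $m\le n/4$. Condition on the embeddings, and draw the $\Gamma_j$ uniformly among matrices with orthonormal columns. Fix $j$. Let $B=A_j^\top A_j$, and let $\lambda_j^\pm$ be the extreme eigenvalues of $\Gamma_j^\top B\Gamma_j$. Let $u$ be the first column of $\Gamma_j$, and put $\beta=u^\top Bu\ge\lambda_j^-$.

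With probability at least $1/2$, the projection of $u$ onto the range of $B$ has squared norm at most $2m/n$. In that case $\beta^2\le(2m/n)\|Bu\|^2$, so $v=Bu-\beta u$ satisfies $\|v\|^2\ge\beta^2n/(4m)$.

The other columns of $\Gamma_j$ span a uniform subspace of $u^\perp$. The squared norm of the projection of $v$ onto it has mean $\|v\|^2(R-1)/(n-1)$, and its second moment is at most three times the squared mean. By the Paley–Zygmund inequality, it is at least $\beta^2(R-1)/(8m)$ with conditional probability at least $1/12$.

This projection has the same norm as the off-diagonal part of the first column of $\Gamma_j^\top B\Gamma_j$, which is at most $(\lambda_j^+-\lambda_j^-)/2$. Thus, with probability at least $1/24$,
$$\lambda_j^+\ge\big(1+\sqrt{R/(4m)}\big)\lambda_j^- .$$
With probability at least $1/48>0.01$, this holds for at least $q/48$ modes. But (2) requires $\prod_j\lambda_j^+\le1+\varepsilon$ and $\prod_j\lambda_j^-\ge1-\varepsilon$. Hence $(q/48)\ln(1+\sqrt{R/(4m)})\le3\varepsilon$, which proves (i).

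For (ii) and (iii), let $G$ be a standard Gaussian $d\times d$ matrix, with $d\le n$ chosen below, and suppose $m\le d/100$. Regard $\mathbb R^d$ as a coordinate subspace of $\mathbb R^n$. For $i=1,2$, let $\Psi_i$ project $\mathbb R^d$ onto $\mathbb R^d\cap\ker A_i$. With $\circ$ the outer product, put
$$H=\Psi_1G\Psi_2,\qquad G_\pm=G-H\pm H,\qquad X_\pm=G_\pm\circ e_1\circ\cdots\circ e_1 .$$
Given the embeddings, both $G_+$ and $G_-$ are standard Gaussian, and $\|G_\pm\|=\|G\|$. Each $A_{-j}$ contains $A_1$ or $A_2$, so $X_+$ and $X_-$ have the same compressions. With probability at least $0.98$, a single output is therefore correct for both.

For (ii), take $d=\lfloor R/(100\varepsilon^2)\rfloor\ge R$. The mean of $\|G-H\|^2/\|G\|^2$ is at most $2m/d$, so $\|H\|\ge\|G\|/2$ with probability at least $0.9$. The best rank-$R$ approximation $H_R$ of $H$ then satisfies
$$s:=\|H_R\|/\|G\|\ge\tfrac12\sqrt{R/d}\ge5\varepsilon .$$
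For $Y=s^{-1}H_R\circ e_1\circ\cdots\circ e_1\in\mathcal T$, we have $\|X_\pm-Y\|^2=2\|G\|^2(1\mp s)$. One number can approximate both within $1\pm\varepsilon$ only if $s\le\varepsilon$. This contradiction shows that $m>d/100$.

For (iii), take $d=\lfloor R/(10\varepsilon)\rfloor$. When $c$ is small, $d$ is large and $R/d$ is small. We use two classical facts. An $r\times d$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt r+s$ with probability at least $1-e^{-s^2/2}$. The empirical distribution of the singular values of $G/\sqrt d$ converges in probability to the quarter-circle law on $[0,2]$. With probability at least $0.9$, we therefore have $\|G\|^2\le2d^2$, the $R$th squared singular values of $G_\pm$ are at least $3.5d$, and
$$\|G-H\|_{\rm op}^2\le\|\Psi_1^\perp G\|_{\rm op}^2+\|G\Psi_2^\perp\|_{\rm op}^2\le3d .$$
Both optimal squared errors are then at most $\|G\|^2-3.5Rd$. For any $Y\in\mathcal T$, the Eckart–Young theorem in mode 1 gives
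$$\tfrac12\big(\|X_+-Y\|^2+\|X_--Y\|^2\big)\ge\|G\|^2-R\|G-H\|_{\rm op}^2\ge\|G\|^2-3Rd .$$
An output that is correct for both tensors forces $Rd/2\le2\varepsilon d^2$. This contradicts the choice of $d$, so again $m>d/100$. ∎

## 3 Significance and Impact

The dimension that the compressed norm needs for one Tucker subspace is enough to handle every Tucker decomposition, once each mode is left out in turn. Because Theorem 2.9 is uniform, candidates may depend on the embeddings. One pass over $X$ therefore supports any number of iterations, restarts and comparisons between ranks up to $(R_1,\ldots,R_q)$.

Uniformity also covers constrained models. Let $\mathcal M\subset\mathcal T$ be any class, possibly chosen after compression. By Theorem 2.9(i), a minimizer of $\|\hat X-Y\|$ over $\mathcal M$ has squared error for $X$ within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the best in $\mathcal M$. Examples are nonnegative or sparse Tucker models, and CP models of rank at most $\min_jR_j$.

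Algorithm 1 uses only matrix products, eigendecompositions and pseudoinverses. Finding $\hat Y$ then requires a best Tucker approximation of a core whose sides are at most $k$, regardless of the $n_j$. For $q=2$ this is an SVD. For $q\ge3$ we make no claim that it can be done in polynomial time. By Theorem 2.9(ii), an inexact solution $Y$ still satisfies $g(Y)\le\hat g(Y)+\varepsilon\rho$.

For fixed $q$ and $\eta\le0.01$, small $\varepsilon$ and long enough modes, the optimal dimensions are thus $\Theta(R/\varepsilon^2)$ for uniform distance preservation and $\Theta(R/\varepsilon)$ for estimation. The factor $q^2$ is proved necessary only for the compressed norm. The best dependence on $q$ and $\eta$ for general estimators is not determined here.

## A Additional Background Results

*Proof of Lemma 2.1.* Let $z$ be a standard Gaussian vector independent of $H$, and put $f=z^\top M^\top HMz$. By hypothesis, the event $\mathcal E=\{|f|>\alpha\|Mz\|^2\}$ has probability at most $\delta$. For each claim, we bound $\Pr_z(\mathcal E)$ from below whenever $H$ violates that claim. Fubini's theorem then gives the result.

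Suppose $|\operatorname{tr}M^\top HM|>576\alpha\|M\|^2$. Gaussian hypercontractivity for quadratic polynomials gives $\mathbb E_zf^4\le81(\mathbb E_zf^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/144$,
$$|f|\ge\tfrac12(\mathbb E_zf^2)^{1/2}\ge\tfrac12|\operatorname{tr}M^\top HM| .$$
By Markov's inequality, $\|Mz\|^2\le288\|M\|^2$ except with probability $1/288$. Hence $\Pr_z(\mathcal E)\ge1/288$, which proves the first claim.

Suppose $M^\top HM$ has an eigenvalue $\lambda$ with $|\lambda|>18\alpha\,\nu_p(M)^2$. In an eigenbasis, $f=\lambda z_1^2+f'$ with $f'$ independent of $z_1$. If $|f'|\ge2p|\lambda|$, then $z_1^2\le p$ implies $|f|\ge p|\lambda|$. Otherwise $z_1^2\ge3p$ implies the same. Each of these conditions on $z_1$ has probability at least $e^{-3p}$. By Gaussian concentration,
$$\|Mz\|^2\le\big(\|M\|+3\sqrt p\,\|M\|_{\rm op}\big)^2\le18p\,\nu_p(M)^2$$
except with probability $e^{-9p/2}\le e^{-3p}/2$. Hence $\Pr_z(\mathcal E)\ge e^{-3p}/2$, which proves the second claim.

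For the last assertion, take $H=F^\top F$ and $\alpha=a^2$. Then use $18+576\le25^2$ and $288+2e^{3p}\le17e^{3p}$. ∎

*Proof of Lemma 2.2.* By (1), Lemma 2.1 applies to $H=D$ with $\alpha=C\sqrt{p/m}$ and $\delta=e^{-20p}$.

For the first inequality, scale so that $\|M\|=\|M'\|=1$, apply the trace bound to $M+M'$ and $M-M'$, and polarize. For the second, apply the operator norm bound to $\Theta$, for which $\nu_p(\Theta)^2\le2$.

For the third, fix a vector $x$ and let $\Theta'$ project onto $\operatorname{range}(\Theta)+\mathbb Rx$. Since $\nu_p(\Theta')^2\le3$,
$$\|\Theta Dx\|\le\|\Theta'D\Theta'\|_{\rm op}\|x\|\le54\alpha\|x\|$$
except with probability $2e^{3p}\delta$. Now apply the last assertion of Lemma 2.1 to $F=\Theta D$. The total failure probability is at most $(576+2e^{3p}+34e^{6p})\delta\le e^{-p}$. ∎
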